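# The Asymptotic Rate of Restarted Minimum Residual Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restarted minimum residual methods are usually analyzed one cycle at a time, so that a constant accounting for nonnormality is paid at every restart. We ask whether this is necessary. If each search space contains the Krylov subspace of dimension $m$, then $k$ cycles multiply the residual norm by at most $2\omega^k$, where $\omega$ is the smallest numerical radius of a residual polynomial of degree at most $m$ in the matrix. The rate $\omega$ is attained on a direct sum of copies of the matrix by GMRES($m$) augmented with one vector.

We then consider all matrices whose field of values lies in a fixed compact convex set with nonempty interior that excludes the origin. The ratio of their worst rate to that of normal matrices tends to one as $m\to\infty$. It equals one for all large $m$ if the boundary is analytic and positively curved. For a certain triangle and $m=2$, it exceeds one when augmentation is allowed.

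## 1 Introduction

Minimum residual (Min-Res) methods for a large nonsymmetric system $Ax=b$ must usually be restarted, and the Krylov subspace of each cycle is often enlarged by approximate eigenvectors or by earlier corrections. Saad [24, Section 2.2] treats all these variants together by allowing any search space that contains the current residual. He shows that they converge when the field of values $W(A)$ excludes the origin, and he gives a Kantorovitch-like bound for one step which improves that of Eisenstat, Elman, and Schultz [9]. He also discusses the Chebyshev bound for a spectrum lying in an ellipse, whose weakness is a possibly huge multiplicative constant.

Much better constants are now available. Let $\mathcal P_m$ be the set of polynomials $p$ of degree $\le m$ with $p(0)=1$. For a compact convex set $\Omega$ with nonempty interior and $0\notin\Omega$, put

$$E_m(\Omega)=\min_{p\in\mathcal P_m}\max_{z\in\Omega}|p(z)|,\qquad \gamma=\frac1{|\Phi(0)|},$$

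where $\Phi$ maps the exterior of $\Omega$ conformally onto $|w|>1$ and fixes infinity. The maximum principle gives $E_m(\Omega)\ge\gamma^m$. If $W(A)\subset\Omega$, one cycle of GMRES($m$) multiplies the residual norm by at most $(2+\gamma)\gamma^m$, by a result of Beckermann [1]. The factor is also at most $2E_m(\Omega)$. This follows from Crouzeix's inequality

$$\|f(A)\|\le 2\max_{z\in W(A)}|f(z)|, \tag{1}$$

which holds for rational $f$ without poles in $W(A)$. It was recently proved in [15, 20], following [4]. After $k$ cycles, these results give

$$\|r_k\|\le\big(\min\{2E_m(\Omega),\,(2+\gamma)\gamma^m\}\big)^k\,\|r_0\|. \tag{2}$$

The constant is raised to the power $k$, and it cannot be removed from the analysis of a single cycle (Example 1). However, the residual produced by one bad cycle need not be a bad starting vector for the next one. This raises the question studied here: *what is the slowest rate that a restarted Min-Res iteration can sustain, and how much of the constant in (2) survives in it?*

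Section 2 answers the first part, up to replacing $A$ by a direct sum of copies of itself. The rate is obtained by replacing the norm with the numerical radius in the ideal GMRES problem of [13]. Section 3 shows that, for every $\Omega$ as above, the right-hand side of (2) can be replaced by

$$2\big[(1+\epsilon_m)\gamma^m\big]^k\,\|r_0\|,\qquad \epsilon_m\to0\ \text{ as }\ m\to\infty,$$

where $\epsilon_m$ depends only on $\Omega$ and $m$. If the boundary is analytic with positive curvature, the exact worst rate is $E_m(\Omega)$ for all large $m$, with or without augmentation. For an ellipse, the Chebyshev bound holds over any number of cycles with a single factor 2. Section 4 shows that for a triangle a loss can persist under augmentation.

Asymptotic rates have been studied for GMRES(1) with symmetric or shifted skew-symmetric matrices [14], and for GMRES($m$) with normal matrices [25]. Eiermann [8] used the numerical radius to bound iterations with prescribed coefficients, including the Chebyshev iteration. There it suffices to invoke Berger's power inequality [2, 23]. In a Min-Res method the polynomial changes at every cycle, and with augmentation the residual need not be a polynomial in $A$ applied to $r_0$. Adversarial search directions appear in the work of Knyazev and Lashuk [18] on conjugate gradients. Rates for windowed Anderson acceleration and nonlinear GMRES are the subject of the recent papers [19, 26]. Those methods use one product with $A$ per step, and we claim no priority for the case $m=1$ of Theorem 2.1.

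## 2 Residual bounds over many cycles

Let $A$ be a nonsingular complex matrix, and assume exact arithmetic. We write $(x,y)=y^Hx$ and $\operatorname{Re}M=(M+M^H)/2$. The numerical radius of $M$ is $w(M)=\max_{\|x\|=1}|(Mx,x)|$.

In a *restarted Min-Res iteration of order $m$*, the iterate $x_{k+1}$ minimizes $\|b-Ax\|$ over $x_k+S_k$, where $S_k$ is any subspace containing

$$K_m(A,r_k)=\operatorname{span}\{r_k,Ar_k,\dots,A^{m-1}r_k\},\qquad r_k=b-Ax_k.$$

The index $k$ counts cycles, and the *rate* of the iteration is $\limsup_k\|r_k\|^{1/k}$. The case $m=1$ is Algorithm 2.1 of [24]. The choice $S_k=K_m(A,r_k)$ is GMRES($m$). Real iterations are included, since complexifying $S_k$ does not change the minimizer.

**Lemma 2.1** *A sequence $r_0,r_1,\dots$ is the residual sequence of a restarted Min-Res iteration of order $m$ if and only if*

$$(p(A)r_k,r_{k+1})=\|r_{k+1}\|^2\qquad\text{for all } p\in\mathcal P_m,\ k\ge0. \tag{3}$$

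*In that case each $S_k$ can be taken to be $K_m(A,r_k)$ augmented with one vector.*

**Proof.** In such an iteration, $r_{k+1}$ is orthogonal to $AS_k$, and $AS_k$ contains $p(A)r_k-r_{k+1}$. This gives (3).

Conversely, (3) with $p=1$ and $p=1-z^j$ shows that $r_{k+1}$ is orthogonal to $r_k-r_{k+1}$ and to $A^jr_k$ for $1\le j\le m$. Augment $K_m(A,r_k)$ with $A^{-1}(r_k-r_{k+1})$. Then $r_{k+1}$ belongs to $r_k+AS_k$ and is orthogonal to $AS_k$, so it is the minimal residual. ■

### 2.1 Use of the numerical radius

Applying the Cauchy–Schwarz inequality to (3) gives the usual bound for one cycle, with the factor $\tau_m(A)=\min_{p\in\mathcal P_m}\|p(A)\|$. We will instead add the relations (3) for successive cycles, keeping $p$ fixed. Define

$$\omega_m(A)=\min_{p\in\mathcal P_m}w(p(A)).$$

The minimum exists because $w$ is a norm, and $\omega_m(A)\le\tau_m(A)$.

For any matrix $M$ and any vectors $y_0,\dots,y_k$, let $y(\theta)=\sum_je^{ij\theta}y_j$. Averaging $e^{i\theta}(My(\theta),y(\theta))$ over $[0,2\pi]$ gives

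$$\Big|\sum_{j=0}^{k-1}(My_j,y_{j+1})\Big|\le w(M)\sum_{j=0}^k\|y_j\|^2. \tag{4}$$

**Theorem 2.1** *The residuals of every restarted Min-Res iteration of order $m$ satisfy*

$$\|r_k\|\le2\,\omega_m(A)^k\,\|r_0\|,\qquad k\ge1. \tag{5}$$

**Proof.** Let $\omega=\omega_m(A)=w(M)$, with $M=p(A)$ and $p\in\mathcal P_m$. If $\omega=0$, then $M=0$, and (3) gives $r_k=0$ for $k\ge1$.

Otherwise, set $t_j=\|r_j\|/\omega^j$. Apply (4) with $y_j=r_j/\omega^j$ for $j<k$ and $y_k=r_k/(2\omega^k)$. By (3), the left-hand side equals $\omega(t_1^2+\dots+t_{k-1}^2+t_k^2/2)$. Hence

$$t_1^2+\dots+t_{k-1}^2+\tfrac12t_k^2\le t_0^2+t_1^2+\dots+t_{k-1}^2+\tfrac14t_k^2,$$

that is, $t_k\le2t_0$. ■

The theorem improves the rate of convergence but does not enlarge the class of matrices for which convergence is guaranteed. Indeed, if $w(M)<1$, then $\operatorname{Re}(I-M)$ is positive definite, and so $\|I-t(I-M)\|<1$ for small $t>0$. Thus $\omega_m(A)<1$ if and only if $\tau_m(A)<1$.

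### 2.2 Attaining the rate

Replacing $A$ by $A\oplus\dots\oplus A$ changes neither its spectrum, its pseudospectra, its field of values, nor the norms of its polynomials. The next result therefore shows that no bound based on such data, and valid for all choices of $S_k$, can have a better rate than (5).

**Theorem 2.2** *Let $\mathcal A$ be the direct sum of $2m+1$ copies of $A$. There are a unit vector $r_0$ and a restarted Min-Res iteration of order $m$ for $\mathcal A$, with one augmenting vector per cycle, such that $\|r_k\|=\omega_m(A)^k$ for all $k\geq 1$.*

**Proof.** Let $\omega=\omega_m(A)$, which we may assume positive, and let $p_*$ be a minimizing polynomial. Consider the compact set

$$Z=\big\{\zeta\,\big((x,x),(Ax,x),\dots,(A^mx,x)\big):\ |\zeta|=1,\ \|x\|=1\big\}\subset\mathbb C^{m+1}.$$

The point $(\omega,0,\dots,0)$ lies in the convex hull of $Z$. If it did not, a separating functional would provide a polynomial $f$ of degree $\le m$ with

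$$\omega\operatorname{Re}f(0)>\max_{\zeta,x}\operatorname{Re}\big[\zeta(f(A)x,x)\big]=w(f(A)),$$

and $f/f(0)$ would contradict the definition of $\omega$.

Hence there are weights $c_i>0$ summing to one, unimodular numbers $\zeta_i$ and unit vectors $x_i$ such that

$$\sum_ic_i\zeta_i(f(A)x_i,x_i)=\omega f(0)\qquad\text{whenever }\deg f\le m. \tag{6}$$

Taking $f=p_*$ forces $\zeta_i(p_*(A)x_i,x_i)=\omega$ for every $i$. The points of $Z$ that are used thus lie in an affine space of real dimension $2m$. By Carathéodory's theorem, $2m+1$ of them suffice.

Let $r_k$ be the block vector whose $i$-th block is $\omega^k\sqrt{c_i}\,\bar\zeta_i^{\,k}x_i$, with zero blocks added if necessary. Then $\|r_k\|=\omega^k$. By (6), $(p(\mathcal A)r_k,r_{k+1})=\omega^{2k+2}$ for all $p\in\mathcal P_m$. Lemma 2.1 completes the proof. ■

The copies cannot be omitted in general. There are matrices for which $\tau_m(A)=1$, and hence $\omega_m(A)=1$, although one cycle of GMRES($m$) reduces every residual by a fixed factor [10].

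## 3 Bounds derived from the field of values

Let $\Omega$ be a compact convex set with nonempty interior and $0\notin\Omega$. Let $R_m(\Omega)$ be the supremum of the rates of all restarted Min-Res iterations of order $m$, over matrices of any size with $W(A)\subset\Omega$. Let $G_m(\Omega)$ be the same supremum for GMRES($m$) alone. This class of matrices is closed under direct sums, so Theorems 2.1 and 2.2 give

$$R_m(\Omega)=\sup\{\omega_m(A):\ W(A)\subset\Omega\}.$$

For normal matrices in the class, $\tau_m(A)\le E_m(\Omega)$. We first bound how much worse the other matrices can be.

**Proposition 3.1** *For every $m\ge1$,*

$$\gamma^m\le E_m(\Omega)\le G_m(\Omega)\le R_m(\Omega)\le\tfrac54E_m(\Omega).$$

*The rate $E_m(\Omega)$ is attained by GMRES($m$) on a diagonal matrix of the class. Moreover, $R_1(\Omega)=E_1(\Omega)$.*

**Proof.** Let $E=E_m(\Omega)$, with minimizer $p_*$. The lower bound is the familiar one for normal matrices [12, 16]. Repeat the proof of Theorem 2.2 with $Z=\{\zeta(1,z,\dots,z^m):|\zeta|=1,\ z\in\Omega\}$. It gives points $z_i\in\Omega$ with $p_*(z_i)=E\bar\zeta_i$, and vectors $r_k=(E^k\sqrt{c_i}\,\bar\zeta_i^{\,k})_i$ which satisfy (3) for $D=\operatorname{diag}(z_i)$. Since $r_{k+1}=p_*(D)r_k$, no augmenting vector is needed.

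The constant $5/4$ is that of [5, 7]. Let $p=\zeta p_*/E$ with $|\zeta|=1$, and let $M=p(A)$. Applying (1) to $(2p-1)/(2-p)$ gives $\|(2M-I)x\|\le2\|(2I-M)x\|$. For unit $x$, this expands to $\operatorname{Re}(Mx,x)\le5/4$.

The last assertion follows from $W(I-\alpha A)=1-\alpha W(A)$. ■

The rest of this section is concerned with removing the factor $5/4$.

### 3.1 Chebyshev polynomials

We use the following case of a mapping theorem of Kato [17].

**Lemma 3.1** *Let $f$ be a nonconstant polynomial and $F$ a compact convex set. If $f^{-1}(F)$ is convex and contains $W(A)$, then $W(f(A))\subset F$.*

Let $T_m$ be the Chebyshev polynomial of the first kind. For $s\ge1$, let $\mathcal E_s$ be the filled ellipse with foci $\pm1$ and major semi-axis $(s+s^{-1})/2$. The identity $T_m((w+w^{-1})/2)=(w^m+w^{-m})/2$ shows that $T_m^{-1}(\mathcal E_{s^m})=\mathcal E_s$.

Suppose that $W(A)$ lies in the ellipse with foci $c\pm d$ and major semi-axis $a$. Then $\hat A=(cI-A)/d$ has its field of values in $\mathcal E_s$, where $(s+s^{-1})/2=a/|d|$. By Lemma 3.1, $W(T_m(\hat A))\subset\mathcal E_{s^m}$, and therefore $w(T_m(\hat A))\le T_m(a/|d|)$. Theorem 2.1 now gives the following result.

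**Theorem 3.1** *Assume that $W(A)$ lies in an ellipse with foci $c\pm d$, $d\ne0$, and major semi-axis $a$, which excludes the origin. Then every restarted Min-Res iteration of order $m$ satisfies*

$$\|r_k\|\le2\left(\frac{T_m(a/|d|)}{|T_m(c/d)|}\right)^k\|r_0\|.$$

For the disk $|z-c|\le a$, the same argument with $(1-z/c)^m$ gives the factor $(a/|c|)^m$. Chebyshev polynomials are not always optimal on ellipses [11], so Theorem 3.1 does not by itself show that $R_m=E_m$.

### 3.2 Analytic boundaries

By Lemma 3.1, $R_m(\Omega)=E_m(\Omega)$ whenever the set $\{z:|p_*(z)|\le E_m(\Omega)\}$ is convex. This happens for large $m$ if the boundary $\Gamma$ of $\Omega$ is regular enough.

**Theorem 3.2** *Assume that $\Gamma$ is an analytic curve with everywhere positive curvature. Then there is an $m_0$, depending on $\Omega$, such that*

$$G_m(\Omega)=R_m(\Omega)=E_m(\Omega)\qquad\text{for all } m\ge m_0.$$

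**Proof.** The map $\Psi=\Phi^{-1}$ extends univalently to a neighborhood of $|w|\ge s$, for some $s<1$. Below, $C$ denotes constants independent of $m$, and $E_m=E_m(\Omega)$.

Let $F_m$ be the Faber polynomial, that is, the polynomial part of $\Phi^m$ at infinity. Cauchy's formula on the curve $\Psi(|w|=s)$ gives $|F_m-\Phi^m|\le Cs^m$ on and outside $\Gamma$. Using $F_m/F_m(0)$ as a trial polynomial, we obtain $E_m\le(1+Cs^m)\gamma^m$ for large $m$.

Let $q_m$ be an optimal polynomial divided by $E_m$, and put

$$g_m(w)=w^{-m}q_m(\Psi(w)).$$

Multiply $q_m$ by a unimodular constant so that $g_m(\Phi(0))=\gamma^m/E_m$. The function $g_m$ is analytic for $|w|\ge s$, including infinity. It satisfies

$$|g_m|\le1\ \text{ for } |w|\ge1,\qquad |g_m|\le s^{-m}\ \text{ for } |w|=s,\qquad g_m(\Phi(0))\ge1-Cs^m.$$

Harnack's inequality for $1-\operatorname{Re}g_m$ gives $1-\operatorname{Re}g_m(\infty)\le Cs^m$. Let $N(\rho)$ be the root mean square of $g_m-1$ on $|w|=\rho$. Then

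$$N(1)^2\le2\big(1-\operatorname{Re}g_m(\infty)\big)\le Cs^m,\qquad N(s)\le2s^{-m}.$$

Since $\log N$ is a convex function of $\log\rho$,

$$N(s^{1/4})\le N(1)^{3/4}N(s)^{1/4}\le Cs^{m/8}.$$

Therefore $g_m\to1$ uniformly on $|w|\ge s^{1/8}$.

It follows that the function

$$u_m(w)=\frac1m\log|q_m(\Psi(w))|=\log|w|+\frac1m\log|g_m(w)|$$

differs from $\log|w|$ by a term which tends to zero uniformly on $|w|\ge1$. Being harmonic, this term also tends to zero with its first two derivatives on a fixed annulus around the unit circle. Moreover, $u_m\le0$ on $|w|=1$.

By the implicit function theorem, for large $m$ the set $L_m=\{|q_m|\le1\}$ is thus the region bounded by one curve $\theta\mapsto\Psi(\rho_m(\theta)e^{i\theta})$, where $\rho_m\ge1$ and $\rho_m\to1$ in $C^2$. This simple closed curve has positive curvature for large $m$, so $L_m$ is convex.

Since $L_m\supset\Omega$, Lemma 3.1 gives $w(q_m(A))\le1$ whenever $W(A)\subset\Omega$. Hence $R_m(\Omega)\le E_m$, and Proposition 3.1 gives the reverse inequalities. ■

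### 3.3 Arbitrary convex sets

Many useful enclosures have corners and flat sides. An example is the disk segment determined by $\|A\|$ and the smallest eigenvalue of $\operatorname{Re}A$. For such sets we do not use Lemma 3.1. Instead, we construct a polynomial whose powers are nearly given by a positive integral representation.

Let $f$ be continuous on $\Gamma$, and let $\mathcal Cf(z)=\frac1{2\pi i}\oint_\Gamma f(\sigma)(\sigma-z)^{-1}d\sigma$ for $z$ inside $\Gamma$. We recall two classical facts about the double layer potential of a convex curve, see [6, 21].

**(a)** The function $\mathcal Cf+\overline{\mathcal C\bar f}$ extends continuously to $\Omega$, with boundary values $f+Kf$. Here $Kf(z)=\int f\,dK_z$, where $K_z$ is the following probability measure on $\Gamma$. It equals $\pi^{-1}d\arg(\sigma-z)$ on $\Gamma\setminus\{z\}$, and it has mass $1-\alpha/\pi$ at $z$, where $\alpha$ is the interior angle at $z$.

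**(b)** Suppose that $W(A)$ lies in the interior of $\Omega$, and let $\mathbf n(\sigma)$ be the outer unit normal. Then

$$\mathcal Cf(A)+[\mathcal C\bar f(A)]^H=\int_\Gamma f(\sigma)\mu(\sigma)\,|d\sigma|,\qquad \mu(\sigma)=\frac1\pi\operatorname{Re}\big[\mathbf n(\sigma)(\sigma I-A)^{-1}\big].$$

The matrices $\mu(\sigma)$ are positive semidefinite, and their integral is $2I$.

The operator $K$ nearly annihilates rapidly oscillating functions, except near corners. We therefore damp $\Phi^m$ at the corners. Weighted Faber polynomials of this kind were used in [22] to estimate scalar Chebyshev norms.

**Lemma 3.2** *For $0<\epsilon<1$ there is a polynomial $h$, with $|h|\le1$ on the closed unit disk and $|h(1/\Phi(0))|\ge1-\epsilon$, such that the functions $f_m=\Phi^m\,h(1/\Phi)$ satisfy*

$$\limsup_{m\to\infty}\ \max_\Gamma|K(f_m^n)|\le\epsilon\qquad\text{for each fixed } n\ge1.$$

**Proof.** Let $\nu$ be the measure on $\Gamma$ which records the turning of the tangent. Its total mass is $2\pi$, so only finitely many points $z_j$ have $\nu(\{z_j\})\ge\pi\epsilon$. Put $u_j=1/\Phi(z_j)$ and, for $0<s<1$,

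$$g(u)=(1-s)\prod_j\frac{1-\bar u_ju}{1+s-\bar u_ju}.$$

This function is analytic and bounded by $1-s$ on the closed unit disk, and it vanishes at each $u_j$. Its value at $1/\Phi(0)$ tends to one as $s\to0$. Fix a small $s$, and let $h$ be a Taylor polynomial of $g$ of sufficiently high degree. Then $h$ satisfies the two stated bounds, and $|h(u_j)|<\epsilon$ for all $j$.

Every point of $\Gamma$ now lies in an open arc $J$ such that either $|h(1/\Phi)|<\epsilon$ on $J$, or $\nu(J)<\pi\epsilon$. By compactness, there is an $\ell>0$ such that, for every $z\in\Gamma$, the open arc $J_z$ of length $\ell$ centered at $z$ has one of these two properties.

The number $\pi K_z(J_z)$ is the angle by which the polygonal path from one end of $J_z$, through $z$, to the other end turns at $z$. By convexity, it is at most $\nu(J_z)$. Since $|f_m|\le1$ on $\Gamma$, in both cases

$$\Big|\int_{J_z}f_m^n\,dK_z\Big|\le\epsilon.$$

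On $\Gamma\setminus J_z$, the measure $K_z$ has the density $\pi^{-1}\operatorname{Re}[\mathbf n(\sigma)/(\sigma-z)]$ with respect to arc length. This density is bounded uniformly in $z$. Extended by zero on $J_z$, it depends continuously on $z$ in $L^1(\Gamma)$. These densities, multiplied by the fixed function $h(1/\Phi)^n$, thus form a compact subset of $L^1(\Gamma)$.

Since $\Gamma$ is rectifiable, $\Phi^{-1}$ is absolutely continuous on the unit circle. The Riemann–Lebesgue lemma then shows that $\int_\Gamma v\,\Phi^{mn}|d\sigma|\to0$ as $m\to\infty$, for each $v\in L^1(\Gamma)$. The convergence is uniform on compact sets of $v$. Hence the integral of $f_m^n$ over $\Gamma\setminus J_z$ with respect to $K_z$ tends to zero uniformly in $z$. ■

**Theorem 3.3** *For every compact convex set $\Omega$ with nonempty interior and $0\notin\Omega$,*

$$\lim_{m\to\infty}\frac{R_m(\Omega)}{\gamma^m}=1.$$

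*Consequently, there are numbers $\epsilon_m\to0$, depending only on $\Omega$ and $m$, such that every restarted Min-Res iteration of order $m$ with $W(A)\subset\Omega$ satisfies*

$$\|r_k\|\le2\big[(1+\epsilon_m)\gamma^m\big]^k\|r_0\|\qquad\text{for all } k\geq 1.$$

**Proof.** By Proposition 3.1, only the upper limit has to be bounded. Fix $0<t\le1/2$, and set $\rho=1-t$ and $\epsilon=t^3$. Take $h$ from Lemma 3.2, let $m>\deg h$, and write $f=f_m$. Assume for now that $W(A)$ lies in the interior of $\Omega$.

For $n\ge1$, let $P_n$ be the polynomial part of $f^n$ at infinity, so that $\mathcal C(f^n)=P_n$. On $\Gamma$ we have $\bar\Phi=1/\Phi$. Since $m>\deg h$, the function $\bar f^n$ agrees on $\Gamma$ with a function that is analytic outside $\Omega$ and vanishes at infinity. Hence $\mathcal C(\bar f^n)=0$, and (a) and (b) become

$$P_n=f^n+K(f^n)\ \text{ on }\Gamma,\qquad P_n(A)=\int_\Gamma f^n\mu\,|d\sigma|. \tag{7}$$

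In particular, $\|P_n(A)\|\le2$. For $|\zeta|=1$, summing a geometric series gives

$$\operatorname{Re}\Big[I+\sum_{n\ge1}(\rho\zeta)^nP_n(A)\Big]=\frac12\int_\Gamma\operatorname{Re}\frac{1+\rho\zeta f}{1-\rho\zeta f}\;\mu\,|d\sigma|\ \succeq\ 0. \tag{8}$$

Let $p=P_1$, which has degree $\le m$, and let $M=p(A)$. Put $\delta_n=\max_\Gamma|K(f^n)|\le1$. By (7),

$$|P_n-p^n|\le\delta_n+(1+\delta_1)^n-1$$

on $\Gamma$, and hence on $\Omega$. Inequality (1) then yields

$$\sum_{n\ge1}\rho^n\|P_n(A)-M^n\|\le\eta_m\equiv2\sum_{n\ge1}\rho^n\big[\delta_n+(1+\delta_1)^n-1\big]. \tag{9}$$

The number $\eta_m$ does not depend on $A$. By Lemma 3.2 and dominated convergence,

$$\limsup_{m\to\infty}\eta_m\le2\Big[\frac\epsilon t+\frac{\epsilon}{t(t-\epsilon)}\Big]\le4t.$$

For large $m$, the series $\sum_{n\ge0}(\rho\zeta M)^n$ therefore converges to $N^{-1}$, where $N=I-\rho\zeta M$. From (8) and (9) we get $\operatorname{Re}N^{-1}\succeq-\eta_mI$. Since $\|N\|\le3$,

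$$\operatorname{Re}N=N^H(\operatorname{Re}N^{-1})N\succeq-9\eta_mI.$$

As this holds for every $\zeta$, we conclude that

$$w(p(A))\le\frac{1+9\eta_m}{1-t}.$$

The polynomial $p$ does not depend on $A$. Shrinking $A$ toward an interior point of $\Omega$ and passing to the limit extends the inequality to all $A$ with $W(A)\subset\Omega$.

It remains to normalize $p$. The function $f-p$ is analytic outside $\Omega$, including infinity, and by (7) it is bounded by one on $\Gamma$. Hence

$$|p(0)|\ge|f(0)|-1\ge(1-\epsilon)\gamma^{-m}-1.$$

Using $p/p(0)$ in the definition of $\omega_m(A)$, we obtain

$$\limsup_{m\to\infty}\frac{R_m(\Omega)}{\gamma^m}\le\frac{1+36t}{(1-t)(1-t^3)}.$$

Letting $t\to0$ proves the limit. The residual bound follows from Theorem 2.1. ■

The proof gives no explicit estimate of $\epsilon_m$.

## 4 Examples

**Example 1.** The factor 2 in (5) cannot be lowered for any $m$ and $k$, even for GMRES($m$). Let $N=km$, and let $M$ be Crabb's weighted shift [3] on the basis $e_0,\dots,e_N$. Its weights are $\sqrt2,1,\dots,1,\sqrt2$, or the single weight 2 if $N=1$. It satisfies $w(M)=1$ and $\|M^Ne_0\|=2$.

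Take $A=I-\gamma M$ with $0<\gamma<1$, and $r_0=e_0$. Then $W(A)$ lies in the disk $|z-1|\le\gamma$, so $\omega_m(A)\le\gamma^m$. After $k$ cycles the residual has the form $\sum_{j\le N}c_j\gamma^jM^je_0$ with $\sum_j c_j=1$. The vectors $M^je_0$ are orthogonal and have norm at least one. The Cauchy–Schwarz inequality therefore gives

$$\|r_k\|\ge\Big(\sum_{j=0}^N\gamma^{-2j}\|M^je_0\|^{-2}\Big)^{-1/2}\ge2\gamma^{km}\sqrt{\frac{1-\gamma^2}{1+3\gamma^2}}.$$

Letting $\gamma\to0$ proves the claim.

For $k=1$ and $\gamma=1/3$, the same formula shows that a single cycle can have a factor above $1.6\,\gamma^m$, however large $m$ is. Theorems 3.2 and 3.3 therefore cannot be obtained by bounding cycles separately.

**Example 2.** The first test matrix of [24] is $A=I+J$, where $J$ is the nilpotent Jordan block of order 15. Its field of values is the disk with center 1 and radius $\cos\varphi$, where $\varphi=\pi/16$. Hence $\omega_1(A)=\cos\varphi\approx0.981$.

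Let $x_j=\sin(j\varphi)/\sqrt8$ for $1\le j\le15$. One step of GMRES(1) from the unit vector $((-1)^jx_j)_j$ has a factor above $0.994$. Any bound obtained one step at a time thus predicts, asymptotically, more than three times as many steps as (5).

For this matrix, the rate $\omega_1(A)$ is attained without copies. Choose unimodular numbers $c_l$ with $c_l\bar c_{l+1}=-\exp((-1)^li\varphi)$, and define the unit vectors $u_k=(x_jc_{k+j})_j$. The even and the odd indices each carry half of $\sum_j x_j^2$, so $(u_k,u_{k+1})=-\cos\varphi$. Also $(Ju_k,u_{k+1})=\sum_j x_jx_{j+1}=\cos\varphi$. The vectors $r_k=(-\cos\varphi)^ku_k$ then satisfy (3) with $m=1$.

**Example 3.** The results of Section 3 might suggest that $R_m=E_m$ always holds. This is false.

**Proposition 4.1** *Let $\Delta$ be the filled triangle with vertices $i$, $-i$ and $\frac35(1+i)$, and let $\Omega=\frac34+\Delta$. Then $R_2(\Omega)>E_2(\Omega)=2/5$.*

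**Proof.** We work in the variable $y=z-3/4$, in which the origin becomes $y=-3/4$. Let

$$q(y)=1-\tfrac45y+\tfrac85y^2,\qquad\text{so that}\quad q(-\tfrac34)=\tfrac52,\quad q(0)=1,\quad q(\pm i)=-\tfrac35\mp\tfrac45i.$$

We first check that $|q|\le1$ on $\Delta$. With $y=\frac14+X+iY$, this inequality reads

$$(X^2+Y^2)^2+\tfrac98(X^2-Y^2)\le\tfrac{19}{256}.$$

The left-hand side is increasing in $X^2$ and convex in $Y^2$. The triangle is covered by the two rectangles

$$\{|X|\le\tfrac14,\ |Y|\le1\}\qquad\text{and}\qquad\{\tfrac14\le X\le\tfrac7{20},\ \tfrac13\le Y\le\tfrac23\}.$$

It therefore suffices to test four points. Equality holds at $(\frac14,0)$ and $(\frac14,1)$. At $(\frac7{20},\frac13)$ the left-hand side is below $0.068<19/256$, and at $(\frac7{20},\frac23)$ it is negative.

Next, Lagrange interpolation gives, for every $f$ of degree $\le2$,

$$f(-\tfrac34)=\tfrac{25}{16}f(0)+\tfrac{15}{32}\Big[\overline{q(i)}f(i)+\overline{q(-i)}f(-i)\Big].$$

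The moduli of the three coefficients add up to $5/2$. So if $|f|\le1$ at $0$ and $\pm i$, then $|f(-\frac34)|\le\frac52$, and $f(-\frac34)=\frac52$ forces $f=q$. In particular, $E_2(\Omega)=2/5$.

Now let

$$B=\begin{pmatrix}0&i\eta\\ i\eta&\beta\end{pmatrix},\qquad\beta=\tfrac{11}{20}(1+i),\quad\eta=\tfrac1{12}.$$

Every point of $W(B)$ has the form $t\beta+is$ with $0\le t\le1$ and $-\frac1{12}\le s\le\frac1{12}$. Since $\beta$ is $11/12$ times the third vertex of $\Delta$, we have $W(B)\subset\Delta$. From $B^2=\beta B-\eta^2I$ we find

$$I-\operatorname{Re}q(B)=\frac85\begin{pmatrix}\eta^2&\frac{11}{20}\eta\\[2pt] \frac{11}{20}\eta&\eta^2+\frac{11}{40}\end{pmatrix}.$$

The last matrix has determinant $\eta^2(\eta^2-\frac{11}{400})<0$. Hence $w(q(B))>1$.

Finally, let $A=\frac34I+\big(\operatorname{diag}(0,i,-i)\oplus B\big)$, so that $W(A)\subset\Omega$. Suppose that $w(p(A))\le2/5$ for some $p\in\mathcal P_2$. Then $f(y)=\frac52\,p(y+\frac34)$ is bounded by one at $0$ and $\pm i$, and $f(-\frac34)=\frac52$. Thus $f=q$. But $w(f(B))\le1$, a contradiction. Therefore $\omega_2(A)>2/5$. ■

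By Theorem 2.2, GMRES(2) with one augmenting vector, applied to five copies of this matrix, can have a factor above $2/5$ at every cycle. No normal matrix with spectrum in $\Omega$ allows this for even one cycle.

The strict inequality persists when the triangle is replaced by a sufficiently close outer approximation with analytic, positively curved boundary. The restriction $m\ge m_0$ in Theorem 3.2 therefore cannot be dropped for $R_m$.

## 5 Conclusion

When the search spaces may be augmented freely and copies of the matrix are allowed, the worst rate of a restarted Min-Res iteration is the smallest numerical radius of a residual polynomial. The difference between this quantity and the corresponding norm costs at most a factor 2 over the whole run. For a fixed convex enclosure of the field of values with nonempty interior, excluding the origin, the remaining loss per cycle relative to normal matrices is at most $5/4$ and tends to one as the restart length grows.

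The iteration behind Proposition 4.1 uses an augmenting vector. We do not know whether GMRES($m$) without augmentation can sustain a rate worse than that of normal matrices, that is, whether $G_m(\Omega)=E_m(\Omega)$ holds for every $\Omega$ and every $m$.

## References

[1] B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Acad. Sci. Paris, Ser. I*, 340:855–860, 2005.

[2] C. A. Berger and J. G. Stampfli. Mapping theorems for the numerical range. *Amer. J. Math.*, 89:1047–1055, 1967.

[3] M. J. Crabb. The powers of an operator of numerical radius one. *Michigan Math. J.*, 18:253–256, 1971.

[4] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38:649–655, 2017.

[5] K. R. Davidson, V. I. Paulsen, and H. J. Woerdeman. Complete spectral sets and numerical range. *Proc. Amer. Math. Soc.*, 146:1189–1195, 2018.

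[6] B. Delyon and F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France*, 127:25–41, 1999.

[7] S. W. Drury. Symbolic calculus of operators with unit numerical radius. *Linear Algebra Appl.*, 428:2061–2069, 2008.

[8] M. Eiermann. Fields of values and iterative methods. *Linear Algebra Appl.*, 180:167–197, 1993.

[9] S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. *SIAM J. Numer. Anal.*, 20:345–357, 1983.

[10] V. Faber, W. Joubert, E. Knill, and T. Manteuffel. Minimal residual method stronger than polynomial preconditioning. *SIAM J. Matrix Anal. Appl.*, 17:707–729, 1996.

[11] B. Fischer and R. Freund. Chebyshev polynomials are not always optimal. *J. Approx. Theory*, 65:261–272, 1991.

[12] A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.*, 15:348–358, 1994.

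[13] A. Greenbaum and L. N. Trefethen. GMRES/CR and Arnoldi/Lanczos as matrix approximation problems. *SIAM J. Sci. Comput.*, 15:359–368, 1994.

[14] Y. He. The worst-case root-convergence factor of GMRES(1). arXiv:2501.10248, 2025.

[15] S. Jin. The numerical range is a 2-spectral set. Preprints.org, manuscript 202607.1919, 2026.

[16] W. Joubert. A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. *SIAM J. Sci. Comput.*, 15:427–439, 1994.

[17] T. Kato. Some mapping theorems for the numerical range. *Proc. Japan Acad.*, 41:652–655, 1965.

[18] A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 29:1267–1280, 2007.

[19] G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.

[20] E. Lorist and F. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

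[21] B. Malman, J. Mashreghi, R. O'Loughlin, and T. Ransford. Double-layer potentials, configuration constants, and applications to numerical ranges. *Int. Math. Res. Not.*, 2025.

[22] E. Miña-Díaz, O. Rubin, and A. Wennman. Norms of Chebyshev and Faber polynomials on curves with corners and cusps. Preprint, 2025.

[23] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*, 13:289–291, 1966.

[24] Y. Saad. Further analysis of minimum residual iterations. Report, University of Minnesota, August 1997.

[25] E. Vecharynski and J. Langou. The cycle-convergence of restarted GMRES for normal matrices is sublinear. arXiv:0806.3260, 2008.

[26] Asymptotic convergence of nonlinear GMRES: sharp rates and irregular residual behavior. arXiv:2612.47292.
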